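\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathcal R}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf A Short Proof of Resilient Self-Triggered Consensus\\
under Ternary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Matsume, Wang, and Ishii: with bounded
delays and averaging weights bounded away from zero, their
self-triggered ternary protocol reaches approximate consensus on a
$(2F+1)$-robust graph despite $F$ malicious agents. We give a short,
self-contained proof. Some regular agent must eventually stop moving,
and its clock then limits how outdated any data in the network can be.
The error can thus be read off from the states at a single instant.
The resulting bound implies the original one and is linear, rather than
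exponential, in the bound on delays and update intervals.
\end{abstract}

\section{INTRODUCTION}

Agents that coordinate over a network rely on data which they cannot
verify, so a few compromised agents may mislead all the others.
Reaching agreement in spite of them is a classical problem of
distributed computing \cite{Lynch}.

In mean subsequence reduced (MSR) algorithms \cite{KA}, each agent
protects itself by discarding extreme values before averaging. The
connectivity needed for this to succeed was identified in
\cite{LZKS}, \cite{VTL}, and event-triggered versions were developed
in \cite{WI}, \cite{YI}. The self-triggered ternary controller of
\cite{DPF} was combined with MSR filtering in \cite{SSDT}, for graphs
in which any two regular agents share many neighbors. Matsume, Wang,
and Ishii \cite{MWI} treated general $(2F+1)$-robust directed graphs
with bounded delays and obtained an explicit error level.

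The proof in \cite{MWI} sorts a vector of current and delayed values,
imposes two sequences of conditions on its gaps, and follows two sets
of agents through time in four subcases. The contraction arguments
for related protocols in \cite[Theorem~1]{WI} and \cite{YI} also
follow two sets through time, with moving thresholds.

In this paper, we prove \cite[Theorem~1]{MWI} for the same protocol,
with the same delay and weight conditions, without following any set
through time. The key observation is that an agent at rest triggers
every $\eps$ time units, where $\eps$ is the sensitivity parameter.
Once one agent has stopped for good, a delay of $\tau$ triggering
instants lasts at most $\tau\eps$. Since speeds are at most one,
delays become additive errors, and the graph condition can be applied
to one fixed state vector. As a by-product, the error bound grows only
linearly in $\tau$.

Section II sets up the model. Section III describes the resilient
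algorithm and proves the theorem. Section IV illustrates the bound,
and Section V concludes.

\section{PROBLEM FORMULATION}

\subsection{Preliminaries on graphs}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on
$\mathcal V=\{1,\dots,n\}$, $n\ge2$. Agent $i$ receives data from its
neighbors, which form the set $\N_i=\{j:(j,i)\in\mathcal E\}$. We use
the following notion from \cite{LZKS}.

\textbf{Definition 1.} The graph is $r$-robust if, among any two
nonempty disjoint subsets of $\mathcal V$, one contains a node with at
least $r$ neighbors outside that subset.

\subsection{Self-triggered consensus protocol}

\subsubsection{Dynamics in continuous time}
Agent $i$ has a state $x_i$ with $\dot x_i=u_i\in\{-1,0,1\}$ and
self-triggered times $0=t^i_0<t^i_1<\cdots$. We call
$[t^i_m,t^i_{m+1})$ a \emph{round} of agent $i$. At its start, the
agent holds its own value $v_i=x_i(t^i_m)$ and a value $v_j$ from each
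neighbor $j$. From these it computes a \emph{target} $y_i$, specified
in Section III-A. The length of the round and the input during it are
\begin{equation}\label{eq:protocol}
\begin{aligned}
t^i_{m+1}-t^i_m&=\max\{|y_i-v_i|,\eps\},\\
u_i&=\begin{cases}
\operatorname{sign}(y_i-v_i)&\text{if }|y_i-v_i|\ge\eps,\\
0&\text{otherwise,}
\end{cases}
\end{aligned}
\end{equation}
where $\eps>0$. This is the protocol of \cite{MWI}, where $y_i-v_i$
is written $\mathrm{ave}^{\mathrm M}_i$. In each round, the agent
either \emph{moves} a distance of at least $\eps$ and ends exactly at
its target, or \emph{rests} for a time $\eps$.

\subsubsection{Dynamics in discrete time}
List the self-triggered times of all agents as $0=t_0<t_1<\cdots$,
and let $k^i_m$ be the index of $t^i_m$ in this list. Put
$x[k]=x(t_k)$. Let $\widehat x_j[k]$ be the state of agent $j$ at its
last self-triggered time before $t_k$, with
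$\widehat x[k]=x[k]=x(0)$ for $k\le0$.

If neighbor $j$ follows the protocol, agent $i$ uses in round $m$ the
value $v_j=\widehat x_j[k^i_m-\tau^i_j]$. The delay $\tau^i_j\ge0$
may vary between rounds. As in \cite[(7), (8)]{MWI}, an integer $\tau$
bounds the round length and the delay together:
\begin{equation}\label{eq:delay}
(k^i_{m+1}-k^i_m)+\tau^i_j\le\tau .
\end{equation}
In particular, $\widehat x_j[l]$ is a state of agent $j$ from at most
$\tau$ steps before $l$. Hence:

\begin{itemize}
\item[(T)] A round spans at most $\tau+1$ steps. If $t_k$ lies in a
round of agent $i$, then in that round
\[
v_j\in\{x_j[k-2\tau],\dots,x_j[k]\}
\]
for $j=i$ and for each neighbor $j$ following the protocol.
\end{itemize}

This is all that we use of \eqref{eq:delay}. We allow $\tau+1$ steps
so that synchronous updates with current values are also covered, as
the case $\tau=0$.

\subsection{Adversarial model and resilient consensus}

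The $n_R$ agents in the set $\R$ are regular, that is, they follow
the protocol. Their state vector is $x^R$. The remaining agents are
adversarial.

\textbf{Definition 2.} In the $F$-total malicious model, at most $F$
agents are adversarial. Each may broadcast arbitrary values, the same
to all of its receivers.

\textbf{Definition 3.} Resilient consensus at error level $c$ means
that the following hold for all initial states and all admissible
adversaries.
\begin{enumerate}
\item Safety condition: the regular states stay in an interval
$\mathcal S$ that depends only on $x^R[0]$.
\item Consensus condition:
$\limsup_{k\to\infty}|x_i[k]-x_j[k]|\le c$ for all $i,j\in\R$.
\end{enumerate}

\section{SELF-TRIGGERED RESILIENT CONSENSUS}

\subsection{E-MSR algorithm}

The target is computed by the event-based MSR (E-MSR) rule of
\cite{WI}, \cite{MWI}. Among the neighbors' values above $v_i$, agent
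$i$ discards the $F$ largest, or all if there are fewer than $F$. It
does the same with the smallest values below $v_i$. Let
$\mathcal M_i$ be the set of remaining neighbors. We call the values
$v_j$, $j\in\mathcal M_i\cup\{i\}$, \emph{retained}. Then
\begin{equation}\label{eq:target}
y_i=\sum_{j\in\mathcal M_i\cup\{i\}}a_{ij}v_j,
\qquad a_{ij}\ge\omega,
\end{equation}
where the weights sum to one and may vary between rounds, and
$0<\omega\le1/2$.

In \cite{MWI}, $\omega\in(0,1)$ is the smallest nonzero weight, which
is at most $1/2$ because the weights sum to one. The bound
$a_{ii}\ge\omega$ on the agent's own weight is explicit in \cite{WI}
and is used in \cite[(19)]{MWI}. It cannot be omitted (see
Section IV).

\subsection{Properties of one round}

Every round of a regular agent $i$ has the following properties, as
well as their mirror images under $x\mapsto-x$.

\begin{itemize}
\item[(P1)] If $v_j\le B$ for all regular $j\in\N_i\cup\{i\}$, then
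all retained values are at most $B$.
\item[(P2)] If $v_j\le b$ for $F+1$ neighbors $j$, then some retained
value is at most $b$.
\item[(P3)] If all retained values are at most $B$ and one is at most
$b$, then $y_i\le B-\omega(B-b)$.
\end{itemize}

For (P1), at most $F$ values exceed $B$. They are the largest ones and
lie above $v_i$, so they are discarded. For (P2), either $v_i\le b$,
or the $F+1$ values lie below $v_i$ and at most $F$ of them are
discarded. For (P3), the terms of $B-y_i=\sum_j a_{ij}(B-v_j)$ are
nonnegative, and one is at least $\omega(B-b)$.

\subsection{Resilient consensus analysis}

We can now state the result. It consists of \cite[Theorem~1]{MWI}
together with the sharper estimate \eqref{eq:bound}.

\textbf{Theorem 1}: Let the regular agents follow
\eqref{eq:protocol} and \eqref{eq:target} under the delay bound
\eqref{eq:delay}. Assume the $F$-total malicious model and a
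$(2F+1)$-robust graph. Then the safety condition holds with
$\mathcal S=[\min x^R[0],\max x^R[0]]$, and for all sufficiently
large $k$,
\begin{equation}\label{eq:bound}
\max x^R[k]-\min x^R[k]\le(3\tau+1)\,\eps\sum_{l=1}^{n_R-1}\omega^{-l}.
\end{equation}
In particular, resilient consensus at error level $c$ is reached
whenever
\begin{equation}\label{eq:eps}
\eps\le\frac{\omega^{(\tau+1)n-1}(1-\omega)c}{1-\omega^{(\tau+1)n-1}}.
\end{equation}

\textbf{Proof}: We take the two conditions in turn.

\subsubsection{Safety condition}
Suppose that the regular states lie in $\mathcal S$ up to time $t_k$.
By (T), (P1), and its mirror image, so do their current targets.
Until $t_{k+1}$, each regular agent rests or approaches its target
without passing it, and hence stays in $\mathcal S$. Safety follows by
induction.

\subsubsection{Consensus condition}
There are three steps.

\textbf{Step 1. Some regular agent eventually rests forever.}
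Suppose instead that each one moves in infinitely many rounds. Let
$B$ be an eventual upper bound on the regular states. By (T) and
(P1), all values retained in sufficiently late rounds are at most $B$.
If agent $i$ moves in such a round, then $v_i$ and $y_i$ are at least
$\eps$ apart. Both lie in the convex hull of the retained values, so
one of these values is at most $B-\eps$. Thus $y_i\le B-\omega\eps$
by (P3).

After its first such move, an agent is always at or between the
targets of such moves. So $B-\omega\eps$ is an eventual upper bound as
well. Starting from $B=\max x^R[0]$ and repeating, we contradict
safety.

\textbf{Step 2. Delays become additive errors.}
The resting agent triggers every $\eps$ time units. Hence there is a
$K$ such that $t_{l+1}-t_l\le\eps$ for all $l\ge K$. For the rest of
the proof, fix $k\ge K+2\tau$ and put
\[
\overline x=\max x^R[k],\quad
\underline x=\min x^R[k],\quad
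\Delta=(3\tau+1)\eps .
\]
Take $i\in\R$ and its round containing $t_k$. By (T), this round lasts
at most $(\tau+1)\eps$, so \eqref{eq:protocol} gives
\[
|x_i[k]-y_i|\le|v_i-y_i|\le(\tau+1)\eps .
\]
As speeds are at most one, (T) also gives
$|v_j-x_j[k]|\le2\tau\eps$ for all regular $j\in\N_i\cup\{i\}$.

Suppose that $i$ has $F+1$ regular neighbors $j$ with $x_j[k]\le b$.
By (P1) and (P2), all retained values are at most
$\overline x+2\tau\eps$, and one is at most $b+2\tau\eps$. Then (P3)
yields $y_i\le\overline x+2\tau\eps-\omega(\overline x-b)$, and
therefore
\begin{equation}\label{eq:key}
\omega(\overline x-b)\le\overline x-x_i[k]+\Delta .
\end{equation}

\textbf{Step 3. Counting the agents at step $k$.}
For integers $p,q\ge0$, let $\delta_p=\Delta\sum_{l=1}^{p}\omega^{-l}$,
so that $\delta_0=0$ and $\omega\delta_{p+1}=\delta_p+\Delta$, and
define the nonempty sets
\[
\begin{aligned}
\mathcal H_p&=\{i\in\R:\ \overline x-x_i[k]\le\delta_p\},\\
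\mathcal L_q&=\{i\in\R:\ x_i[k]-\underline x\le\delta_q\}.
\end{aligned}
\]
We claim that if $\mathcal H_p$ and $\mathcal L_q$ are disjoint, then
$\mathcal H_{p+1}\supsetneq\mathcal H_p$ or
$\mathcal L_{q+1}\supsetneq\mathcal L_q$. By robustness and symmetry,
we may assume that some $i\in\mathcal H_p$ has $2F+1$ neighbors
outside $\mathcal H_p$. At least $F+1$ of them are regular. Among
these, let $j$ have the largest state. Then \eqref{eq:key} with
$b=x_j[k]$ gives $\omega(\overline x-x_j[k])\le\delta_p+\Delta$. So
$j\in\mathcal H_{p+1}\setminus\mathcal H_p$, as claimed.

Start with $p=q=0$. While the two sets are disjoint, raise $p$ or $q$
by one so that the corresponding set grows. This preserves
$|\mathcal H_p|+|\mathcal L_q|\ge p+q+2$, so the sets meet with
$p+q\le n_R-1$. An agent in both shows that
\[
\overline x-\underline x\le\delta_p+\delta_q\le\delta_{p+q}
\le\delta_{n_R-1},
\]
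which is \eqref{eq:bound}.

Finally, \eqref{eq:eps} is the first inequality in
\[
c\ \ge\ \eps\sum_{l=1}^{(\tau+1)n-1}\omega^{-l}
\ \ge\ \omega^{-\tau n}\,\eps\sum_{l=1}^{n-1}\omega^{-l}.
\]
Since $\omega^{-\tau n}\ge4^\tau\ge3\tau+1$, the right-hand side of
\eqref{eq:bound} is at most $c$.\hfill$\square$

\medskip
Several ingredients above have precedents. Step 1 is a weak form of
\cite[Lemma~2]{SSDT}, which shows for a related protocol without
delays that the extreme agents stop in finite time. That work also
uses the unit speed to compare samples taken at nearby times. Applying
robustness to a high set and a low set and counting their members is
the method of \cite{LZKS}, and geometrically growing gaps appear in
\cite{WI}, \cite{MWI}.

What we add is the use of one stopped agent to convert the step count
$\tau$ into a time bound for the whole network, after which the
counting takes place at a single instant. No invariance of sets is
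needed. In \cite{MWI}, by comparison, the invariance (21) is derived
for one step and then applied at all later steps.

The adversaries entered only through the fact that each regular agent
has at most $F$ of them as neighbors. The proof therefore also covers
the $F$-local model and adversaries that send different values to
different agents. It does rely on the clocks in \eqref{eq:protocol},
and we make no claim about the event-triggered variant described in
\cite[Section~IV]{MWI}. As in \cite{MWI}, \eqref{eq:delay} is a
hypothesis on the execution, and the admissible $\tau$ may depend on
$\eps$ and the initial states.

\section{NUMERICAL EXAMPLES}

\subsection{Comparison between the two bounds}

Take $n=8$, $n_R=7$, $\omega=1/8$, and $\tau=2$. The smallest error
level allowed by \eqref{eq:eps} is about $6.7\times10^{20}\,\eps$,
whereas \eqref{eq:bound} gives about $2.1\times10^{6}\,\eps$.

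\subsection{Networks without adversaries}

Let $F=0$ and let all delays be zero. Exponential growth of the error
in $n$ is unavoidable even here. Take $\omega<1/3$. Agent $n$ has no
neighbors, and agent $1$ puts weight $\omega$ on agent $2$. Every
other agent $i$ puts weight $1-2\omega$ on $i-1$ and weight $\omega$
on $i+1$. The graph is $1$-robust, since the largest member of a set
not containing $n$ has a neighbor outside that set. If
\[
x_i(0)-x_{i+1}(0)=\eps\,(\omega^{-1}-2)^{i-1},\qquad 1\le i<n,
\]
then $|y_1-v_1|=\omega\eps$ and $y_i=v_i$ for $i>1$. No agent ever
moves, and the error is at least $\eps(\omega^{-1}-2)^{n-2}$.

To see why an agent's own weight must be positive, take the undirected
cycle on four nodes with weight $1/2$ on each neighbor, initial states
$(0,1,0,1)$, and any $\eps\le1$. Adjacent agents then exchange their
states infinitely often.

\section{CONCLUSION}

We have given a short proof of the resilient consensus theorem of
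\cite{MWI}. One agent stops, its clock turns delays into additive
errors, and robustness bounds the spread at any late instant. Under
the same delay, weight, and graph conditions, this yields an error
bound that is linear in $\tau$.

\end{document}
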